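# Detection rates and likelihood ratio limits for variance components in nonlinear mixed effects models with an unstructured error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the error covariance of a nonlinear mixed effects model is unknown and unstructured, it can absorb the covariance created by the random effects. We determine how much of the chi-bar-square theory of variance components testing then survives. We test that the whole random effects covariance $\Gamma$ is zero. Individuals are identically distributed, and the mean function is smooth, with derivatives of at most exponential growth and a Jacobian of full column rank. The Fisher information may be singular.

We prove that the local detection boundary for $\Gamma$ with $N$ individuals is $N^{-a}$, where $a=0$ means slower than every power, and we find all possible values of $a$ as the model and its dimensions vary. For a full $\Gamma$ they are $1/2$ and the rationals of $[0,1/4]$. For a diagonal $\Gamma$ they are $1/2$, $1/4$ and the rationals of $[0,1/6]$. The value $1/2$ is characterized by a curvature condition, which fails in every model with a scale factor.

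When $a>0$, the likelihood ratio test computed on a small compact neighbourhood of the true value has a limiting null distribution, and attains the boundary against alternatives whose nuisance parameters are matched to the null. We identify the weak closure of the set of these distributions. With only two independent random effects, they approximate the squared positive maximum of any continuous standardized Gaussian process on an interval.

**Keywords.** Chi-bar-square distribution, detection boundary, likelihood ratio test, nonlinear mixed effects models, singular information, variance components

## 1 Introduction

Mixed effects models split the variability of repeated measurements into a part between individuals and a part within individuals. Deciding whether the first part is present amounts to testing variances whose null value lies on the boundary of the parameter space. The general theory of such tests goes back to Chernoff (1954), Shapiro (1985) and Self and Liang (1987), and Stram and Lee (1994) applied it to linear mixed models.

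Baey, Cournède and Kuhn (2017) treated nonlinear models. They obtained a chi-bar-square limit for the likelihood ratio test (LRT), noted that its form depends on the presence of correlations between random effects rather than on the nonlinearity of the model, and left the power of the test open. Their parameter space leaves the error covariance $\Sigma$ completely free, and they assume that the Fisher information is positive definite. With a free $\Sigma$, however, second moments cannot reveal a small random effect. Only the nonlinearity of the model can do so, and the information may well be singular. We ask how far their theorem extends when the assumption on the information is removed.

Singular information has been studied from several directions. Rotnitzky et al. (2000) considered a rank deficiency of one and found the rates $N^{-1/(2s)}$ with $s$ an integer. Liu and Shao (2003) represented LRT limits as suprema over normalized scores. Drton (2009) brought semi-algebraic geometry to the problem and exhibited limits that are not chi-square mixtures. Integer singularity orders also govern the rates of Ho and Nguyen (2019) for finite mixtures and those of Yang and Wu (2026). Berchenko (2026) showed, for population size problems, that enlarging a nuisance space can change a detection exponent.

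In mixed models, Ekvall and Bottai (2022) and Guédon, Baey and Kuhn (2024) dealt with the singularity caused by parametrizing through standard deviations. The latter authors take $\Sigma=\sigma^2I$ and assume that a modified information matrix is positive definite. Their rate $N^{-1/4}$ concerns a Cholesky factor, so the variances still converge at rate $N^{-1/2}$. More recently, Ekvall et al. (2026) allowed nuisance parameters that are unidentifiable under the null, and Concordet (2026) studied rank hypotheses with nonsingular information. To our knowledge, the set of rates and the set of limits that nonlinear mixed effects models can produce have not been determined.

We answer both questions for the test that all variances are zero, with identically distributed individuals and a smooth mean function (Conditions 1 below). The main result is the exact list of local detection rates for the covariance $\Gamma$ of the random effects.

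- No rate lies strictly between $N^{-1/2}$ and $N^{-1/4}$.
- Every slower rational power occurs.
- The rates strictly between $N^{-1/4}$ and $N^{-1/6}$ occur only if the random effects may be correlated.

We also show that no critical value is valid for all models with two independent random effects. The slow rates are not confined to artificial examples. For exponential decay with a log-normal amplitude, observed at three or more times, the rate is $N^{-1/4}$, and the limit of the LRT is the same whether or not correlation is allowed.

Section 2 introduces the model and Section 3 states the three theorems. Section 4 explains how to recognize the two fastest rates and why the parameter space must be restricted. Section 5 is a discussion, and the longer proofs are in the Appendix.

## 2 Nonlinear mixed effects model

### 2.1 Description

We observe
$$y_i=g(\varphi_i)+\varepsilon_i\in\mathbb R^J,\qquad \varphi_i\sim\mathcal N_p(\beta,\Gamma),\qquad \varepsilon_i\sim\mathcal N_J(0,\Sigma),\qquad 1\le i\le N,$$
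where all the $\varphi_i$ and $\varepsilon_i$ are independent. Covariates are common to all individuals and are included in the known function $g$.

The parameter is $\theta=(\beta,\Gamma,\Sigma)$, with $\Sigma$ an arbitrary positive definite matrix and $\Gamma$ in a cone $K$. In the *full case*, $K$ is the cone $\mathbb S^p_+$ of positive semi-definite matrices. In the *diagonal case*, it consists of the diagonal matrices of $\mathbb S_+^p$. We write $f_\theta$ for the density of one observation and $|\cdot|$ for Euclidean norms. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Examples

**Models with a scale factor.** Many growth and pharmacokinetic curves have the form
$$g(\varphi)=s(\varphi_1)\,m(\varphi_2,\dots,\varphi_p),\tag{1}$$
with $s$ real-valued. Exponential decay, $g_j(\varphi)=\exp(\varphi_1-\varphi_2x_j)$, is one example.

**Graph models.** Our constructions use
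$$g(\varphi)=(\varphi,P(\varphi)),\tag{2}$$
where $P$ is a polynomial map with $P(0)=0$ and $\nabla P(0)=0$. Each random effect is measured with error, together with some polynomials in the effects. For these models the true value will be $(0,0,I)$.

## 3 Variance components testing

### 3.1 Description of the testing procedure

We test $H_0:\Gamma=0$ against $H_1:\Gamma\in K$. Let $\theta^*=(\beta^*,0,\Sigma^*)$ be a null value and $f_*$ its density. We call a compact neighbourhood $\Theta$ of $\theta^*$ in the parameter space *admissible* if $\theta^*$ is its only point with $f_\theta=f_*$. With $\Theta_0=\Theta\cap\{\Gamma=0\}$, the test statistic is
$$LRT_N=2\sup_{\theta\in\Theta}\sum_{i=1}^N\log f_\theta(y_i)-2\sup_{\theta\in\Theta_0}\sum_{i=1}^N\log f_\theta(y_i).$$
Section 4.2 shows that compactness cannot simply be dropped.

### 3.2 Asymptotic properties of the likelihood ratio test

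**Conditions 1.**

1. The function $g$ is infinitely differentiable. It and each of its partial derivatives are bounded by $Ce^{C|\varphi|}$, with $C$ depending on the derivative.
2. The Jacobian $Z=\nabla g(\beta^*)$ has rank $p$, and $\Sigma^*$ is positive definite.

Let $h(\theta)=\|\sqrt{f_\theta}-\sqrt{f_*}\|_2$ be the Hellinger distance to the true distribution.

**Definition 1.** The *order* $\ell$ of the model at $\theta^*$ is the infimum of the $s>0$ such that $h(\theta)\ge c|\Gamma|^s$ in a neighbourhood of $\theta^*$, for some $c>0$. If there is no such $s$, we set $\ell=\infty$.

For small $\Gamma\in K$ there is a unique $\theta(\Gamma)=(\beta(\Gamma),\Gamma,\Sigma(\Gamma))$ near $\theta^*$ such that
$$Z^t(\Sigma^*)^{-1}\big(E_{\theta(\Gamma)}y-g(\beta^*)\big)=0,\qquad \operatorname{Cov}_{\theta(\Gamma)}(y)=\Sigma^*.\tag{3}$$
We call it the *matched alternative*. Its nuisance parameters are those that imitate $\theta^*$. The first theorem gives the statistical meaning of the order.

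**Theorem 1.** *Assume Conditions 1.*

1. *Let $0<\rho_N=o(N^{-1/(2\ell)})$ if $\ell<\infty$, and let $\rho_N=N^{-a}$ for any $a>0$ if $\ell=\infty$. There are $\Gamma_N\in K$ with $|\Gamma_N|=\rho_N$ such that the total variation distance between the laws of the sample under $\theta(\Gamma_N)$ and under $\theta^*$ tends to zero. Against these alternatives, no test has asymptotic power above its level.*

*If $\ell<\infty$, every small enough compact neighbourhood of $\theta^*$ is admissible, and the following hold for every admissible $\Theta$.*

2. *Under $\theta^*$, the maximum likelihood estimate satisfies $\hat\Gamma=O_P(N^{-1/(2\ell)})$, and*
$$LRT_N\xrightarrow{d}\max_{u\in U}\langle G,u\rangle_+^2.\tag{4}$$
*Here $G$ is a standard Gaussian vector of finite dimension, and $U$ is a nonempty, compact and connected set of unit vectors.*

3. *If $\Gamma_N\to0$ and $N^{1/(2\ell)}|\Gamma_N|\to\infty$, then $LRT_N\to\infty$ in probability under $\theta(\Gamma_N)$.*

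Thus $N^{-1/(2\ell)}$ is the local detection boundary. The form of (4) is familiar from Liu and Shao (2003). We give a direct proof, which reduces the model to finitely many cumulants and does not require $f_\theta/f_*$ to be square integrable.

We can now state the main result.

**Theorem 2.** *As $p$, $J$, $g$ and $\theta^*$ range over all models satisfying Conditions 1, the set of values of the order is exactly*
$$\{1\}\cup\big(\mathbb Q\cap[2,\infty)\big)\cup\{\infty\}\quad\text{in the full case},$$
$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big)\cup\{\infty\}\quad\text{in the diagonal case}.$$
*Each value is attained by a polynomial $g$.*

*In the full case, for each rational $\ell\ge2$, the model can be chosen so that $N^{-1/(2\ell)}$ is also the minimax separation rate of the composite problem. That is, for every compact neighbourhood $\Theta$ of $\theta^*$ and every $\alpha\in(0,1)$, there are a constant $C$ and tests of level $\alpha$ on $\Theta_0$ whose power is at least $1-\alpha$ at every $\theta\in\Theta$ with $|\Gamma|\ge CN^{-1/(2\ell)}$.*

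The difference between the two cases comes from convex geometry. A linear image of the cone of diagonal matrices is closed, and this excludes the orders between 2 and 3. A linear image of $\mathbb S_+^p$ need not be closed. To exploit this we adapt the chains of semi-definite inequalities used by Sturm (2000) in the study of error bounds.

We next describe the possible limits. Let $\mathcal D$ be the set of distributions of $\max_{0\le t\le1}(X_t)_+^2$, where $X$ is any centred Gaussian process with unit variance and continuous paths.

**Theorem 3.** *Consider the models of finite order that satisfy Conditions 1.*

1. *If $p=1$, the limit (4) is always $\frac12\chi^2_0+\frac12\chi_1^2$.*
2. *For every $p$, the limit (4) belongs to the weak closure of $\mathcal D$.*
3. *The limits obtained with $p=2$, diagonal $\Gamma$ and polynomial $g$ are weakly dense in this closure.*
4. *For all $x>0$ and $\eta>0$, one of the models of item 3 has a limit that exceeds $x$ with probability at least $1-\eta$ and is not a mixture of chi-square distributions.*

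By comparison, with two independent random effects and positive definite information, the result of Baey, Cournède and Kuhn (2017) gives a mixture with at most two degrees of freedom.

## 4 Practical implementation

### 4.1 Computation of the order and of the limit when $\ell\le2$

Multiplying the observations by $(\Sigma^*)^{-1/2}$, we may assume $\Sigma^*=I$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}Z)^\perp$. For a symmetric matrix $V$, define a vector and a differential operator with constant coefficients by
$$b_V=-\tfrac12(Z^tZ)^{-1}Z^t\sum_{k,l}V_{kl}\,\partial_k\partial_lg(\beta^*),\qquad D_V=b_V^t\nabla+\tfrac12\sum_{k,l}V_{kl}\,\partial_k\partial_l .$$
Consider pairs $(q_1,q_3)$ formed by a vector and a symmetric 3-tensor on $\mathbb R^J$, with squared norm $|q_1|^2+|q_3|^2/6$. Set
$$L(V)=\big(D_Vg(\beta^*),\,0\big),\qquad Q(V)=\big(\tfrac12\Pi D_V^2g(\beta^*),\,Q_3(V)\big),$$
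where $Q_3(V)[s,s,s]=3\,\nabla^2(s^tg)(\beta^*)[VZ^ts,VZ^ts]$ for $s\in\mathbb R^J$. Finally, let $K_0=K\cap\ker L$.

Up to a factor $1/2$, $L$ is the second fundamental form of the surface $g(\mathbb R^p)$, which measures the intrinsic curvature of Bates and Watts (1980). The role of second derivatives in scores for heterogeneity is classical (Chesher, 1984).

**Proposition 1.** *Assume Conditions 1.*

1. *The Fisher information at $\theta^*$ is positive definite if and only if $L$ is injective on the linear span of $K$.*
2. *We have $\ell=1$ if and only if $K_0=\{0\}$. Equivalently, for some $\nu\perp\operatorname{Im}Z$, the Hessian of $\nu^tg$ at $\beta^*$ is positive definite (full case) or has a positive diagonal (diagonal case). Otherwise $\ell\ge2$.*
3. *We have $\ell\le2$ if and only if $Q(V)\notin-\overline{L(K)}$ for every nonzero $V\in K_0$. The cone generated by $U$ is then $\overline{L(K)}+Q(K_0)$.*
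4. *In the diagonal case, $\ell>2$ implies $\ell\ge3$.*

When the cone generated by $U$ is convex, (4) is the squared norm of the projection of $G$ onto it, so it has a chi-bar-square distribution. The chi-bar-square limit together with the rate $N^{-1/2}$ therefore extends from the condition of item 1 to that of item 2, and no further.

**Corollary 1.** *Under Conditions 1, every model (1) has $\ell\ge2$. Suppose moreover that $g(\varphi)=e^{\varphi_1}m(\varphi_2)$, with $m,m',m''$ linearly independent at $\beta_2^*$. Then $\ell=2$, and in both the full and the diagonal case the limit (4) is*
$$\tfrac14\chi_0^2+\tfrac12\chi_1^2+\tfrac14\chi_2^2 .$$

*Proof.* Let $V=e_1e_1^t$. In (1), $\partial_1^2g(\beta^*)$ is a multiple of the nonzero vector $\partial_1g(\beta^*)$, so $V\in K_0$.

In the second model, $\partial_1^2g=\partial_1g$ and $\partial_1\partial_2g=\partial_2g$. Hence $L(\Gamma)=(\Gamma_{22}\nu,0)$ for some $\nu\ne0$, and $K_0=\mathbb R_+V$ in both cases. The operator $D_V=\frac12(\partial_1^2-\partial_1)$ annihilates $g$, so $Q(V)=(0,3g(\beta^*)^{\otimes3})$. By item 3, the cone is generated by two orthogonal half-lines. ∎

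The corollary covers exponential decay as soon as three of the times $x_j$ are distinct.

**Remark 1.** If $s(\varphi_1)=\varphi_1$, as in the usual logistic growth model, then $\ell=\infty$. Indeed, with $m^*=m(\beta_2^*,\dots,\beta_p^*)$, the parameter $(\beta^*,te_1e_1^t,\Sigma^*-tm^*m^{*t})$ has density $f_*$ for all small $t>0$.

### 4.2 Computation of the likelihood ratio test statistic

Even a regular model can have an unbounded likelihood when $\Sigma$ is free. The mechanism resembles that of the three-parameter log-normal distribution (Hill, 1963).

**Proposition 2.** *The model $g(\varphi)=(\varphi,\varphi^2)$ is identifiable and has positive definite information at every null value. If the suprema in $LRT_N$ are taken over the whole parameter space, then $P(LRT_N=+\infty)\to1$ under $H_0$.*

*Proof.* The mean $(\beta,\beta^2+\Gamma)$ determines $\beta$ and $\Gamma$, and the covariance then determines $\Sigma$. The information is positive definite by Proposition 1. The null likelihood is almost surely bounded when $N\ge3$.

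Put $r_s(y)=y^{(2)}-2sy^{(1)}+s^2$. With probability tending to one, some observation has $y^{(2)}<(y^{(1)})^2$. The continuous function $s\mapsto\min_ir_s(y_i)$ then takes a negative value and tends to $+\infty$, so it vanishes at some $s$.

Take $\beta=0$ and $\Gamma=1$. Choose $\Sigma$ so that $\varepsilon^{(1)}$ and $\varepsilon^{(2)}-2s\varepsilon^{(1)}$ are independent, with variances $1$ and $\tau^2$. With $\phi$ the standard normal density,
$$f_\theta(y)=\int\phi(x)\,\phi(y^{(1)}-x)\,\frac1\tau\,\phi\Big(\frac{r_s(y)-(x-s)^2}{\tau}\Big)dx .$$
Restrict the integral to the set where $|r_s(y)-(x-s)^2|\le\tau$, and let $\tau\to0$. The result is at least $c$ if $r_s(y)>0$, and at least $c\tau^{-1/2}$ if $r_s(y)=0$. The likelihood therefore tends to infinity. ∎

## 5 Discussion

With an unstructured error covariance, the shape of the mean function decides both the detection rate and the null distribution of the test. Proposition 1 gives a check that uses only two derivatives of $g$. When it fails, variances of size $o(N^{-1/4})$ in some directions cannot be detected by any test. Theorems 2 and 3 show that smoothness, local identifiability and a regular null model give no further protection.

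Our results concern the test of all variances with a common design. The classification of rates and the limit (4) are pointwise in $\theta^*$, and we make no claim about the uniform validity of plug-in critical values. The number of random effects in our examples grows with the denominator of $\ell$. We leave open the set of orders for a fixed $p$, the behaviour of the LRT when $\ell=\infty$, and the test of a proper subset of the variances.

## 6 Appendix

We use the following standard results.

- **(A)** A nonnegative semi-algebraic function of $t>0$ either vanishes for small $t$, or is equivalent to $ct^r$ as $t\to0$, with $r$ rational (van den Dries and Miller, 1996).
- **(B)** Every point in the closure of a semi-algebraic set is the limit of a continuous path in that set (Bochnak, Coste and Roy, 1998, Theorem 2.5.5).
- **(C)** Consider a class of square integrable functions indexed by a bounded Euclidean set. If it is Lipschitz in the index, with a square integrable Lipschitz constant, then the supremum of the empirical process over the class is $O_P(1)$ (van der Vaart, 1998, Example 19.7).

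After affine changes of $y$ and a translation of $\varphi$, we assume $\beta^*=0$, $g(0)=0$ and $\Sigma^*=I$. Then $f_*$ is the standard Gaussian density. We write $E_*$ for its expectation, $\|\cdot\|$ for the norm of $L^2(f_*)$, and
$$\delta=|\theta-\theta^*|,\qquad\lambda_\theta=\log(f_\theta/f_*),\qquad \mathbb G_Nq=N^{-1/2}\sum_i\big(q(y_i)-E_*q\big).$$

### 6.1 Proof of Theorem 1

#### Smoothness of the likelihood

**Lemma 1.** *The moments of $y$ and the function $\log f_\theta(y)$ are smooth in $\theta$ up to the boundary of $K$. On compact sets of parameters, $|\log f_\theta(y)|\le C(1+|y|^2)$, and each $\theta$-derivative of $\log f_\theta(y)$ is bounded by $Ce^{C|y|}$. At $\theta^*$, a derivative of order $k$ is a polynomial in $y$ of degree at most $2k$.*

*Proof.* Write $f_\theta(y)=E[F(\varphi)]$, where $F(x)$ is the $\mathcal N(g(x),\Sigma)$ density at $y$, $\varphi=\beta+\Gamma^{1/2}\zeta$, and $\zeta$ is standard Gaussian. By the heat equation, differentiating in $\Gamma$ in a direction $V$ replaces $F$ by $\frac12\sum V_{kl}\partial_k\partial_lF$. This holds in the relative interior of $K$, and the resulting expression is continuous on $K$. The same argument applies to moments.

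By Conditions 1, each derivative of $f_\theta(y)$ is therefore bounded by $C(1+|y|)^CE[F(\varphi)e^{C|\zeta|}]$. We have $F\le C$, and restricting to $|\zeta|\le1$ gives $f_\theta(y)\ge ce^{-C|y|^2}$. Hence, for any $B>0$,
$$\frac{E[F(\varphi)e^{C|\zeta|}]}{f_\theta(y)}\le e^{CB(1+|y|)}+Ce^{C|y|^2}E\big[e^{C|\zeta|};\,|\zeta|>B(1+|y|)\big].$$
The last term is bounded when $B$ is large. The derivatives of $\log f_\theta$ are polynomials in the ratios $\partial^\alpha f_\theta/f_\theta$, so the bounds follow.

At $\theta^*$ the variable $\varphi$ is constant. Each differentiation then raises the degree in $y$ by at most two. ∎

#### Reduction to cumulants

Fix an integer $n\ge2$. Let $\mathcal E$ be the space of tuples $q=(q_1,\dots,q_{2n})$, where $q_m$ is a symmetric $m$-tensor on $\mathbb R^J$, with squared norm $\sum_m|q_m|^2/m!$. Define the Hermite tensors by
$$e^{s^ty-|s|^2/2}=\sum_m\langle s^{\otimes m},H_m(y)\rangle/m!.$$
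The map $q\mapsto\sum_m\langle q_m,H_m(y)\rangle/m!$ identifies $\mathcal E$ isometrically with the centred polynomials of degree at most $2n$ in $L^2(f_*)$. Let $G_N\in\mathcal E$ represent the restriction of $\mathbb G_N$ to $\mathcal E$. Under $\theta^*$, it converges in distribution to a standard Gaussian vector $G$.

With $\kappa_m$ the cumulant tensors of $y$ under $\theta$, put
$$\Delta(\theta)=(\kappa_1,\kappa_2-I,\kappa_3,\dots,\kappa_{2n})\in\mathcal E .$$

**Lemma 2.** *Let $r$ denote any deterministic quantity that is $o(|\Delta|)+O(\delta^{n+1})$ as $\theta\to\theta^*$. Then*
$$\|\lambda_\theta-\Delta\|=r,\qquad 2h(\theta)=|\Delta|+r,\qquad \sqrt{-2E_*\lambda_\theta}=|\Delta|+r .$$
*Moreover, under $\theta^*$, $|\mathbb G_N\lambda_\theta-\langle G_N,\Delta\rangle|\le rW_N$, where $W_N=O_P(1)$ does not depend on $\theta$.*

*Proof.* Write $\lambda=\lambda_\theta$. By Lemma 1, $|\lambda|\le C\delta^{1/2}$ on the set $S=\{|y|\le c\log(1/\delta)\}$ if $c$ is small.

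Under both $\theta$ and $\theta^*$, the complement of $S$ has probability $O(\delta^\infty)$, meaning $O(\delta^k)$ for every $k$. Indeed $P(|\varphi-\beta|>1)\le Ce^{-c/\delta}$, and $\varepsilon$ has Gaussian tails.

We expand the exponential on $S$ and use the Cauchy–Schwarz inequality on its complement. For fixed $q\in\mathcal E$ this gives
$$\begin{aligned}
h^2&=E_*(e^{\lambda/2}-1)^2=\tfrac14\|\lambda\|^2(1+o(1))+O(\delta^\infty),\\
-E_*\lambda&=E_*(e^\lambda-1-\lambda)=\tfrac12\|\lambda\|^2(1+o(1))+O(\delta^\infty),\\
E_\theta q&=E_*[q(e^\lambda-1)]=E_*[q\lambda]+o(\|\lambda\|)+O(\delta^\infty).
\end{aligned}\tag{5}$$

Let $\eta$ be the Taylor polynomial of degree $n$ of $\theta\mapsto\lambda_\theta-E_*\lambda_\theta$ at $\theta^*$. It takes its values in $\mathcal E$ by Lemma 1. The second line of (5) gives $\|\lambda-\eta\|=o(\|\lambda\|)+O(\delta^{n+1})$.

Let $M=(E_\theta H_m)_{1\le m\le2n}$. The third line, applied to an orthonormal basis of $\mathcal E$, gives $|M-\eta|=o(\|\lambda\|)+O(\delta^{n+1})$. The formal generating series of the Hermite moments is the exponential of that of $(\kappa_1,\kappa_2-I,\kappa_3,\dots)$, so $M=\Delta+O(|\Delta|^2)$.

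Combining these three estimates yields $\|\lambda-\Delta\|=r$ and $|\eta-\Delta|=r$. The next two claims then follow from (5).

Finally, $\mathbb G_N\lambda-\langle G_N,\eta\rangle$ is the Taylor remainder of $\theta\mapsto\mathbb G_N\lambda_\theta$. It is at most
$$C\delta^{n+1}\max_{|\alpha|=n+1}\sup_{\theta'}|\mathbb G_N\partial^\alpha\lambda_{\theta'}|,$$
with $\theta'$ in a fixed convex neighbourhood of $\theta^*$. The supremum is $O_P(1)$ by Lemma 1 and (C). ∎

#### Elimination of the nuisance parameters

Write $\psi=(\beta,\Sigma)$. The derivative of $\Delta$ in $\psi$ at $\theta^*$ is the injective map $A(\dot\beta,\dot\Sigma)=(Z\dot\beta,\dot\Sigma,0,\dots,0)$. Let $T$ be its image. Equations (3) say that $\Delta\perp T$.

The function $\Delta$ is smooth up to the boundary of a convex domain, so it extends smoothly across that boundary (Whitney, 1934). The implicit function theorem then gives a unique local solution $\psi(\Gamma)$ of (3), which is smooth. Put
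$$\Psi(\Gamma)=\Delta(\theta(\Gamma))\in T^\perp,\qquad w=\psi-\psi(\Gamma).$$
As $\theta\to\theta^*$,
$$\Delta(\theta)=\Psi(\Gamma)+Aw+o(|w|),\qquad |\Delta|\asymp|\Psi(\Gamma)|+|w|,\qquad\delta\asymp|\Gamma|+|w|.\tag{6}$$
Lemma 2 now gives
$$h(\theta)+|\Gamma|^{n+1}\asymp|\Psi(\Gamma)|+|w|+|\Gamma|^{n+1}.\tag{7}$$

Let $\tilde\Psi$ be the Taylor polynomial of degree $n$ of $\Psi$. By (A), the function
$$t\mapsto\min\{|\tilde\Psi(\Gamma)|:\Gamma\in K,\ |\Gamma|=t\}\tag{8}$$
is equivalent to $ct^{\ell_n}$ with $\ell_n\ge1$ rational, or it vanishes near $0$, in which case we set $\ell_n=\infty$. By (7), for $s<n+1$, a local lower bound $c|\Gamma|^s$ holds for $h$ if and only if it holds for $|\Psi|$, and if and only if it holds for $|\tilde\Psi|$. Therefore
$$\min(\ell,n+1)=\min(\ell_n,n+1).$$

When $\ell$ is finite, we take $n\ge\ell$ from now on. Then $\ell=\ell_n$ is rational, and near $\theta^*$
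$$|\Psi(\Gamma)|\ge c|\Gamma|^\ell,\qquad h(\theta)\asymp|\Delta(\theta)|\ge c\delta^\ell .\tag{9}$$
In particular, small compact neighbourhoods are admissible, and $r=o(|\Delta|)$ in Lemma 2.

#### The lower bound

Let $\Gamma_N$ attain the minimum (8) for $t=\rho_N$. By (7), $h(\theta(\Gamma_N))=O(\rho_N^{\min(\ell,n+1)})$. This is $o(N^{-1/2})$, provided $n$ is chosen large when $\ell=\infty$. The total variation distance between the two samples is at most $\sqrt N\,h$, which proves item 1.

#### The limiting distribution

Let $U$ be the set of limit points of $\Psi(\Gamma)/|\Psi(\Gamma)|$ as $\Gamma\to0$ in $K\setminus\{0\}$. The sets $\{\Gamma\in K:0<|\Gamma|\le t\}$ are connected. Hence $U$ is a decreasing intersection of nonempty compact connected sets, and it has the same three properties.

By (9), replacing $\Psi$ by $\tilde\Psi$ does not change $U$. Applying (B) to the graph of $\tilde\Psi/|\tilde\Psi|$, we see that each $u\in U$ is reached along a continuous path. By the intermediate value theorem, for each $s\ge0$ there are $\Gamma_N\to0$ with $\sqrt N\,\Psi(\Gamma_N)\to su$.

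Set $z=z(\theta)=\sqrt N(\Psi(\Gamma)+Aw)$. By Lemma 2 and (6),
$$\Big|2\sum_i\lambda_\theta(y_i)-2\langle G_N,z\rangle+|z|^2\Big|\le o(1)\,\big(|z|^2+W_N'|z|\big),\tag{10}$$
where $W'_N=O_P(1)$ and the factor $o(1)$ is deterministic and tends to zero with $\delta$.

By Lemma 1, the uniform law of large numbers holds on $\Theta$. Admissibility then makes the maximizers over $\Theta$ and $\Theta_0$ consistent. At either maximizer $\sum_i\lambda_\theta(y_i)\ge0$, so (10) gives $z=O_P(1)$. With (9), this proves the rate of $\hat\Gamma$.

The distance from $\Psi/|\Psi|$ to $U$ tends to zero with $\Gamma$. Writing $\Pi_T$ for the projection onto $T$, we thus obtain from (10)
$$2\sup_\Theta\sum_i\lambda_\theta(y_i)\le|\Pi_TG_N|^2+\max_{u\in U}\langle G_N,u\rangle_+^2+o_P(1).$$

The main term on the right is the maximum of $2\langle G_N,z\rangle-|z|^2$ over $z\in T+\mathbb R_+U$, and it is attained with $|z|\le|G_N|$. Each point of $T+\mathbb R_+U$ is the limit of $z(\theta_N)$ for a deterministic sequence $\theta_N\to\theta^*$. Applying (10) along such sequences, for the points of a finite net in a large ball, gives the reverse inequality.

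The same argument on $\Theta_0$ gives $|\Pi_TG_N|^2+o_P(1)$. Subtracting proves item 2.

#### The power

Let $\theta_N=\theta(\Gamma_N)$ and $h_N=h(\theta_N)$. Then $h_N\to0$, and $Nh_N^2\to\infty$ by (9). Markov's inequality gives
$$P_{\theta_N}\Big(\sum_i\lambda_{\theta_N}(y_i)\le\tfrac12Nh_N^2\Big)\le e^{Nh_N^2/4}\big(1-\tfrac12h_N^2\big)^N\to0 .$$

On $\Theta_0$, the average $N^{-1}\sum_i\lambda_\theta(y_i)$ is a smooth function of $\psi$ and of the first two empirical moments. Under $\theta_N$ these moments tend to $(0,I)$ in probability. At $(0,I)$ the function has a unique maximum at $\psi^*$, with a negative definite Hessian. With probability tending to one, its supremum is therefore at most $C|\bar s|^2$, where
$$\bar s=\big(Z^t\bar y,\ \tfrac12(\overline{yy^t}-I)\big)$$
is its gradient at $\psi^*$.

By (3), $\bar s$ has mean $(0,\frac12\kappa_1\kappa_1^t)=O(h_N^2)$, and its variance is $O(1/N)$. Hence
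$$\sup_{\Theta_0}\sum_i\lambda_\theta(y_i)=O_P(1+Nh_N^4)=o_P(Nh_N^2),$$
and item 3 follows. ∎

### 6.2 Proof of Proposition 1

#### Expansion to second order

We first show that
$$\Psi(\Gamma)=L(\Gamma)+Q(\Gamma)+O(|\Gamma|^3).\tag{11}$$

The Taylor series of $\kappa_1$ is $\exp(\beta^t\nabla+\frac12\sum\Gamma_{kl}\partial_k\partial_l)g(0)$. Equation (3) gives $\beta(\Gamma)=b_\Gamma+O(|\Gamma|^2)$ and $\kappa_1=\Pi\kappa_1$. Since $\Pi Z=0$, it follows that
$$\kappa_1=D_\Gamma g(0)+\tfrac12\Pi D_\Gamma^2g(0)+O(|\Gamma|^3).$$

Next, $g(\varphi)-g(\beta)$ is a Gaussian term of size $|\Gamma|^{1/2}$ plus a remainder that is $O(|\Gamma|)$ in every $L^k$. By multilinearity, $\kappa_m=O(|\Gamma|^{(m+1)/2})$ for $m\ge3$. The cumulants of order at least four thus have no quadratic term.

For $\xi\sim\mathcal N(0,\Gamma)$, a vector $v$ and a symmetric matrix $B$, the joint cumulant of $v^t\xi$, $v^t\xi$ and $\frac12\xi^tB\xi$ is $v^t\Gamma B\Gamma v$. The quadratic term of $\kappa_3$ is therefore $Q_3(\Gamma)$. As $\Psi$ is smooth, (11) follows.

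#### Items 1 and 2

By Lemma 2, the score at $\theta^*$ is the differential of $\Delta$. By (6) and (11), it is the orthogonal sum $L(\dot\Gamma)+A\dot w$. This proves item 1.

If $K_0=\{0\}$, compactness gives $|L(\Gamma)|\ge c|\Gamma|$ on $K$, so $\ell=1$. If $0\ne V\in K_0$, then $\Psi(tV)=O(t^2)$, so $\ell\ge2$.

The condition $K_0=\{0\}$ says that the compact convex set $L(\{\Gamma\in K:\operatorname{tr}\Gamma=1\})$ does not contain $0$. Strict separation gives the equivalent condition on Hessians.

#### Items 3 and 4

By (7) and (9), $\ell>2$ if and only if $\Psi(\Gamma_k)=o(|\Gamma_k|^2)$ along some nonzero sequence $\Gamma_k\to0$. Given such a sequence, we may assume $\Gamma_k/|\Gamma_k|\to V$. Then (11) gives $V\in K_0$ and $L(\Gamma_k/|\Gamma_k|^2)\to-Q(V)$.

Conversely, for $V\in K_0$ and $W\in K$,
$$\Psi(tV+t^2W)=t^2\big(L(W)+Q(V)\big)+O(t^3).\tag{12}$$
If $V\ne0$ and $Q(V)\in-\overline{L(K)}$, the coefficient of $t^2$ can be made arbitrarily small, so $\ell>2$.

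In the diagonal case $L(K)$ is finitely generated, hence closed. The coefficient can then be made zero, so $\ell\ge3$. This proves item 4.

Suppose now that $\ell\le2$. By (12), the closed cone $\mathbb R_+U$ contains $\overline{L(K)}+Q(K_0)$. For the other inclusion, let $\Gamma_k\to0$ with $\Psi(\Gamma_k)/\epsilon_k\to u$, where $\epsilon_k=|\Psi(\Gamma_k)|$. The sequence $\Gamma_k/\sqrt{\epsilon_k}$ is bounded, and we may assume that it tends to some $V\in K$. By (11), $L(\Gamma_k/\epsilon_k)\to u-Q(V)$. Multiplying by $\sqrt{\epsilon_k}$ shows that $L(V)=0$. Hence $u\in\overline{L(K)}+Q(K_0)$. ∎

### 6.3 Proof of Theorem 2

Section 6.1 shows that a finite order is rational and at least one. Proposition 1 gives the gaps. The model $g(\varphi)=\varphi$ has infinite order by Remark 1. It remains to construct the finite orders.

#### Cumulants of graph models

In model (2), equation (3) gives $\beta(\Gamma)=0$. With $\xi\sim\mathcal N(0,\Gamma)$, the vector $\Psi(\Gamma)$ thus consists of $EP(\xi)$ and the joint cumulants of orders $3$ to $2n$ of $(\xi,P(\xi))$.

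Those cumulants that involve only $\xi$ vanish. One that involves a component $P_e$ of $P$ is
$$O\big(|\Gamma|\,(E P_e(\xi)^2)^{1/2}\big).\tag{13}$$
To see this, expand the cumulant into products of moments and apply Hölder's inequality. There are at least two other arguments, and each is $O(|\Gamma|^{1/2})$ in every $L^k$.

To show that a model has order $\ell$, it is enough by (7) to take $n\ge\ell$ and prove two bounds: $|\Psi(\Gamma)|\ge c|\Gamma|^\ell$ near $0$, and $|\Psi(\Gamma)|\le C|\Gamma|^\ell$ along one curve tending to $0$.

#### The full case

The parabola of Proposition 2 has order one. Let $\ell=k+j/b$, with integers $k\ge2$ and $0\le j<b$. We take $b+2$ random effects $\varphi=(\omega,v_0,\dots,v_b)$, and let $P$ have the components
$$v_0^2,\qquad v_i^2-v_{i-1}v_{i+1}\ \ (0<i<b),\qquad v_j^2-\frac{\omega^{2k}}{(2k-1)!!},\qquad v_b^4,\qquad \omega v_b .$$

*Lower bound on $\Psi$.* Let $\theta$ lie in any fixed compact set; in particular, $\beta$ need not be zero. Write $y=(y',y'')$ according to (2). Let $\epsilon(\theta)$ be the largest absolute value among the following quantities:

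- the components of $E_\theta y''-P(E_\theta y')$;
- the joint cumulant of the three coordinates of $y$ that measure $\omega$, $v_b$ and $\omega v_b$.

Put $t=\operatorname{Var}\omega$ and $x_i=\operatorname{Var}v_i$. The joint cumulant equals $tx_b+\operatorname{Cov}(\omega,v_b)^2$. Also, every Gaussian variable $X$ satisfies $EX^{2k}-(EX)^{2k}\ge(2k-1)!!\,(\operatorname{Var}X)^k$. For every $\epsilon>\epsilon(\theta)$, the five types of components therefore give
$$x_0\le\epsilon,\qquad x_i\le\sqrt{x_{i-1}x_{i+1}}+\epsilon,\qquad t^k\le x_j+\epsilon,\qquad x_b^2\le\epsilon,\qquad tx_b\le\epsilon .$$
The second inequality uses the Cauchy–Schwarz bound on $\operatorname{Cov}(v_{i-1},v_{i+1})$.

Set $z_i=x_i+\epsilon$. Then $z_i\le3\sqrt{z_{i-1}z_{i+1}}$ for $0<i<b$, so the sequence $\log z_i+i^2\log3$ is convex. It follows that
$$z_i\le Cz_0^{1-i/b}z_b^{i/b},\qquad 0\le i\le b .$$

For bounded $\epsilon$ we have $z_0\le2\epsilon$, $z_b\le C\sqrt\epsilon$ and $tz_b\le C\epsilon$. Hence every $x_i$ is at most $C\sqrt\epsilon$, and
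$$t^\ell\le t^{j/b}z_j\le Cz_0^{1-j/b}(tz_b)^{j/b}\le C\epsilon .$$
Since $\ell\ge2$ and $|\Gamma|\le\operatorname{tr}\Gamma$, we conclude that
$$|\Gamma|^\ell\le C\,\epsilon(\theta).\tag{14}$$
As $\epsilon(\theta(\Gamma))\le C|\Psi(\Gamma)|$, this is the required lower bound.

*Upper bound on $\Psi$.* Let $\zeta,\zeta'$ be independent standard Gaussian variables. For $0<t<1$, let $\Gamma_t$ be the covariance matrix of
$$\omega=t^{1/2}\zeta,\qquad v_i=t^{(\ell-i/b)/2}\zeta'\quad(0\le i\le b).$$
Then $x_0=t^\ell$, $x_j=t^k$ and $x_i\le x_b=t^{\ell-1}\le t$, so $|\Gamma_t|\asymp t$.

The five types of components of $P$ have means $t^\ell$, $0$, $0$, $3t^{2\ell-2}$ and $0$. All of these are $O(t^\ell)$.

The components of the second type vanish identically on this curve. The first four types have $L^2$ norms $O(t^{\ell-1})$, so the cumulants that involve them are $O(t^\ell)$ by (13).

Any other nonzero cumulant has $\omega v_b$ as one argument, and its other arguments are among $\omega$, the $v_i$ and $\omega v_b$. By symmetry, its total degrees in $\zeta$ and in $\zeta'$ are both even, hence at least two. It is therefore $O(t\cdot t^{\ell-1})$. Thus $\Psi(\Gamma_t)=O(t^\ell)$, and the order is $\ell$.

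*The composite problem.* The quantity $\epsilon(\theta)$ vanishes on $\Theta_0$ and is a locally Lipschitz function of the first three moments of $y$. Let $\hat\epsilon$ be its empirical version. By Chebyshev's inequality, there is a constant $C_\alpha$ such that
$$P_\theta\big(|\hat\epsilon-\epsilon(\theta)|>C_\alpha N^{-1/2}\big)\le\alpha\quad\text{for all }\theta\in\Theta .$$
By (14), the test that rejects when $\hat\epsilon>C_\alpha N^{-1/2}$ has the stated level and power. The matching lower bound is item 1 of Theorem 1.

#### The diagonal case

Let $x$ be the vector of variances, and let $R$ be any polynomial map with $R(0)=0$. Define $P$ by replacing each monomial $x^\alpha$ of $R$ with $\prod_i\varphi_i^{2\alpha_i}/(2\alpha_i-1)!!$. Then $EP(\xi)=R(x)$. If $R^\sharp$ is the sum of the monomials that appear in $R$, (13) gives
$$|\Psi(x)|\ge|R(x)|,\qquad\Psi(x)=R(x)+O\big(|x|R^\sharp(x)\big),\tag{15}$$
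where $R(x)$ is placed in the mean component of $\mathcal E$.

Taking $p=1$ and $R(x)=x^k$ gives every integer order $k$.

Now let $\ell=k+j/b$, with integers $k\ge3$ and $0<j<b$. We use $b$ variances $x_0,\dots,x_{b-1}$, give $x_i$ the weight $1+i/b$, and give a monomial the sum of the weights of its factors. Let the components of $R$ be:

- all differences of two monomials with the same weight, when that weight lies in $[\ell-1,\ell)$;
- all monomials of degree $k$ whose weight is at least $\ell$.

On the curve $x_i=t^{1+i/b}$ we have $|x|\asymp t$, $R=O(t^\ell)$ and $R^\sharp=O(t^{\ell-1})$. Hence $\Psi=O(t^\ell)$.

It remains to prove that $|R(x)|\ge c|x|^\ell$ near $0$. Suppose instead that $R(x)=o(|x|^\ell)$ along a nonzero sequence $x\to0$. We may assume that $x/|x|$ converges. Let $d$ be the largest index at which the limit is nonzero.

Since $x_d^k\asymp|x|^k$, this monomial is not a component of $R$. Its weight therefore lies in $[k,\ell)$, and $kd<j$. If $d\ge1$, then $d+1\le b-1$, and $x_d^k-x_d^{k-2}x_{d-1}x_{d+1}$ is a component of $R$ of size $|x|^k$, which is impossible. Hence $d=0$ and $|x|\sim x_0$.

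For $0<i<b$, the monomial $x_0^{k-3}x_ix_{b-i}$ has weight $k$, like $x_0^k$. Therefore
$$x_ix_{b-i}\sim x_0^3\qquad(0<i<b).\tag{16}$$

For $0\le i<b$, the monomial $x_0^{k-3}x_ix_{b-1-i}$ has weight $k-1/b\in[\ell-1,\ell)$. Therefore $x_ix_{b-1-i}=x_0x_{b-1}+o(x_0^3)$. Eventually $x_0x_{b-1}\ge x_1x_{b-1}\sim x_0^3$, so
$$x_ix_{b-1-i}\sim x_0x_{b-1}\qquad(0\le i<b).\tag{17}$$

Put $\rho=x_0^2/x_{b-1}$. Dividing (16) at $i+1$ by (17) at $i$ gives $x_{i+1}/x_i\sim\rho$ for $0\le i\le b-2$. Thus $x_i\sim x_0\rho^i$, and the case $i=b-1$ gives $\rho^b\sim x_0$. Consequently
$$x_0^{k-1}x_j\sim x_0^{k+j/b}\sim|x|^\ell .$$
This monomial has degree $k$ and weight $\ell$, so it is a component of $R$. This is a contradiction. ∎

### 6.4 Proof of Theorem 3

#### Items 1 and 2

If $p=1$, then $\tilde\Psi$ is a nonzero polynomial in one nonnegative variable. The set $U$ consists only of its normalized lowest nonzero coefficient, which gives item 1.

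In general $U$ is compact and connected. For small $\epsilon$, it contains a finite sequence of points that visits an $\epsilon$-net of $U$ with steps shorter than $\epsilon$. Joining these points by geodesics gives a path $u(t)$ on the unit sphere whose image is within Hausdorff distance $\epsilon$ of $U$. The process $X_t=\langle G,u(t)\rangle$ defines an element of $\mathcal D$. Letting $\epsilon\to0$ proves item 2.

#### Item 3

A centred Gaussian process with continuous paths on $[0,1]$ has an almost surely uniformly convergent expansion $\sum_iG_ia_i(t)$, with continuous $a_i$ and independent standard Gaussian $G_i$ (Adler and Taylor, 2007, Section 3.1). If the variance is one, $\sum_ia_i^2$ converges uniformly to one by Dini's theorem. Truncating and normalizing, we need only treat $X_t=\langle G,u(t)\rangle$, where $u$ is a continuous path on a sphere of finite dimension.

Take two independent random effects and the homogeneous Bernstein polynomial
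$$R_k(x_1,x_2)=\sum_{i=0}^k\binom ki\,u(i/k)\,x_1^ix_2^{k-i}.$$
As $k\to\infty$, $R_k(t,1-t)\to u(t)$ uniformly. For large $k$, we therefore have $|R_k(x)|\asymp|x|^k$ on the nonnegative quadrant.

By (15), the associated graph model satisfies $\Psi=R_k+O(|x|^{k+1})$. Its order is $k$, and
$$U=\Big\{\frac{R_k(t,1-t)}{|R_k(t,1-t)|}:0\le t\le1\Big\}.$$
The limits (4) of these models converge to the law of $\max_t(X_t)_+^2$.

#### Item 4

We may decrease $\eta$ so that $1-\eta>e^{-x/2}$. If the path $u$ visits $m$ orthonormal vectors, then $\max_tX_t$ is at least the maximum of $m$ independent standard Gaussian variables. Taking $m$ large and then $k$ large, we obtain a limit $\Lambda$ with $P(\Lambda>x)\ge1-\eta$.

In this model $U$ is the image of a smooth path, of finite length $L_0$. The upcrossing bound of Davies (1977) gives, for $t>0$,
$$P(\Lambda>t)\le\tfrac12P(\chi_1^2>t)+\frac{L_0}{2\pi}e^{-t/2}.$$
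A chi-square mixture with such a tail puts no weight on three or more degrees of freedom, because $e^{t/2}P(\chi_3^2>t)\to\infty$. It would then exceed $x$ with probability at most $e^{-x/2}<1-\eta$. Hence $\Lambda$ is not a chi-square mixture. ∎
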